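# Vanishing Steps in a General Iterative Method for Variational Inequality, Mixed Equilibrium, and Fixed Point Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The viscosity scheme of Wangkeeree and Wangkeeree seeks a common solution of three problems by a resolvent step of size $r_n$, a fixed point step of size $\tau_n$, and a projected step of size $\lambda_n$. Their theorem keeps all three sizes away from zero. We study how fast they may vanish. Let $\theta_n$ be the viscosity weight divided by the relaxation weight. Assume that a common solution exists, that the viscosity weights tend to zero and have infinite sum, and that the steps obey the usual upper bounds. We prove strong convergence when $\theta_n/\tau_n$, $\theta_n/\lambda_n$, $\theta_n\tau_n/r_n^2$ and $\min\{\theta_n/r_n^2,\lambda_n/r_n\}$ tend to zero and $\theta_n/r_n$ satisfies a variation condition, which is automatic if $\theta_n/r_n^2\to0$. For schedules with regular ratios, including all power laws, these four limits are also necessary for convergence on all problems. An arbitrary sequence $r_n\in(0,1]$ can be completed to a schedule that converges on all problems if and only if $\sum r_n=\infty$. Finally, in a second range of parameters the scheme converges strongly to a solution of the summed problem whenever that problem is solvable, even if there is no common solution.

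## 1. Introduction

In what follows, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. Given $\Theta:C\times C\to\mathbb R$ and $\varphi:C\to\mathbb R\cup\{+\infty\}$, the mixed equilibrium problem of Ceng and Yao [2] asks for $x\in C$ with
$$\Theta(x,y)+\varphi(y)\ge\varphi(x),\quad\forall y\in C.\tag{1.1}$$
Its solution set is written $\mathrm{MEP}(\Theta,\varphi)$. For $B:C\to H$, let $\mathrm{VI}(B,C)$ be the set of $x\in C$ with $\langle Bx,y-x\rangle\ge0$ for all $y\in C$. For $T:C\to C$, let $F(T)$ be its fixed point set.

The mapping $B$ is $\alpha$-inverse-strongly monotone ($\alpha>0$), and $T$ is $k$-strictly pseudocontractive ($0\le k<1$), if for all $x,y\in C$, respectively,
$$\langle Bx-By,x-y\rangle\ge\alpha\|Bx-By\|^2,$$
$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2.$$
We put $\Omega=F(T)\cap\mathrm{VI}(B,C)\cap\mathrm{MEP}(\Theta,\varphi)$.

Moudafi's viscosity method [3] was extended to strongly positive operators by Marino and Xu [4], and was combined with equilibrium resolvents by S. Takahashi and W. Takahashi [5] and by Liu [6]. Wangkeeree and Wangkeeree [1] then treated all three problems by the scheme
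$$\begin{gathered}
u_n=T_{r_n}x_n,\qquad y_n=\beta_nu_n+(1-\beta_n)Tu_n,\qquad v_n=P_C(y_n-\lambda_nBy_n),\\
x_{n+1}=\alpha_n\gamma f(x_n)+\delta_nx_n+((1-\delta_n)I-\alpha_nA)v_n,
\end{gathered}\tag{1.2}$$
where $T_r$ is the resolvent of (1.1).

**Theorem A** ([1, Theorem 3.1]). *Let $\Theta,\varphi$ be as in Section 2, let $T$ be $k$-strictly pseudocontractive, let $B$ be $\alpha$-inverse-strongly monotone, and let $\Omega\ne\emptyset$. Let $f$ be a $\beta$-contraction, let $A$ be bounded, self-adjoint and strongly positive with coefficient $\bar\gamma$, and let $0<\gamma<\bar\gamma/\beta$. Suppose that the parameters lie in $[0,1]$ and satisfy*

- (D1) $\alpha_n\to0$ *and* $\sum\alpha_n=\infty$;
- (D2) $0<\liminf\delta_n\le\limsup\delta_n<1$;
- (D3) $k\le\beta_n$, $\sup\beta_n<1$ *and* $\beta_{n+1}-\beta_n\to0$;
- (D4) $0<\inf\lambda_n\le\sup\lambda_n<2\alpha$ *and* $\lambda_{n+1}-\lambda_n\to0$;
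- (D5) $\liminf r_n>0$ *and* $r_{n+1}-r_n\to0$.

*Then $x_n,u_n,y_n$ converge strongly to the unique $z\in\Omega$ such that*
$$\langle(A-\gamma f)z,x-z\rangle\ge0,\quad\forall x\in\Omega.\tag{1.3}$$

It is convenient to write
$$\tau_n=1-\beta_n,\qquad\sigma_n=1-\delta_n,\qquad\theta_n=\alpha_n/\sigma_n.$$

Difference conditions like those in (D3)–(D5) are now routinely avoided by Maingé's subsequence technique [7]. The positive lower bounds on the steps are a more serious restriction.

The strongest result on these bounds that we know is due to Sulaver [8]. For the scheme $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)TT_{r_n}x_n$, with $T$ strongly quasi-nonexpansive, Sulaver proves that $\alpha_n/r_n^2\to0$ suffices and that the exponent $2$ is sharp. The same condition is imposed in a split version whose other steps may also vanish. It is relaxed in [8] to $\alpha_n/r_n\to0$ only for special bifunctions, such as those given by convex potentials or cocoercive fields. For general monotone bifunctions these results require $\sum r_n^2=\infty$, the condition of Brézis and Lions [9] for the proximal point algorithm.

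**Question 1.** (i) How fast may $\tau_n$, $\lambda_n$, $r_n$ and $\sigma_n$ tend to zero together in (1.2)?

(ii) Is $\sum r_n^2=\infty$ needed for general monotone bifunctions?

(iii) Can (1.2) be used when $\Omega=\emptyset$?

We show that the restrictions on the steps are coupled. For $r_n\le\tau_n$, the fixed point step slows the resolvent down to the effective rate $r_n^2/\tau_n$. The projected step can slow it down to $r_n^2$, unless $\lambda_n/r_n\to0$. Shortening these two steps therefore permits much shorter resolvent steps, with no further assumption on $\Theta$.

Theorem 3.1 gives sufficient conditions, and contains both Theorem A and [8, Theorem 3.1(1)]. Theorem 3.3 shows that averaged forms of the same thresholds are necessary. For schedules with regular ratios the two results give an exact answer to (i) (Corollary 3.4). For irregular schedules a gap between them remains. Theorem 4.1 answers (ii) for arbitrary $r_n\in(0,1]$: the exact condition is $\sum r_n=\infty$. Theorem 4.2 concerns (iii).

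Several ingredients are borrowed. Testing weighted means of the iterates against a Minty inequality comes from the ergodic theorems in [9–11]. A variation condition on the regularization parameter, and the use of rotations to show its relevance, appear in [12] for one operator in continuous time. Our separate treatment of the residuals, and the first three test problems of Theorem 3.3, adapt arguments in [8]. To our knowledge, the coupled conditions (E2) and (E3) below and their sharpness are new.

## 2. Preliminaries

We assume throughout that $\varphi$ is proper, convex and lower semicontinuous, and that for all $x,y,w\in C$:

- (A1) $\Theta(x,x)=0$;
- (A2) $\Theta(x,y)+\Theta(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}\Theta(tw+(1-t)x,y)\le\Theta(x,y)$;
- (A4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

We also assume that $A$ is bounded and linear, that $f:H\to H$ is Lipschitz, and that $G=A-\gamma f$ satisfies
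$$\langle Gx-Gy,x-y\rangle\ge\mu\|x-y\|^2,\quad\forall x,y\in H,\tag{2.1}$$
for some $\mu>0$. The variational inequality for $G$ then has a unique solution on every nonempty closed convex set. In Theorem A one can take $\mu=\bar\gamma-\gamma\beta$. Since the iterates may leave $C$, a contraction given only on $C$ is understood as $f\circ P_C$.

The letter $M$ denotes constants that are independent of $n$ and may change from line to line. We write $b_n=o(c_n)$ if $|b_n|\le\eta_nc_n$ for large $n$, with $\eta_n\to0$.

For a real number $k<1$, a mapping $T:C\to C$ with $F(T)\neq\emptyset$ is *$k$-demicontractive* if
$$2\langle u-Tu,u-p\rangle\ge(1-k)\|u-Tu\|^2,\quad\forall u\in C,\ p\in F(T).\tag{2.2}$$
Then $F(T)$ is exactly the set of $p\in C$ that satisfy (2.2) for all $u$, so it is closed and convex. We say that $I-T$ is *demiclosed at zero* if $u_j\rightharpoonup q$ and $u_j-Tu_j\to0$ imply $q\in F(T)$. A $k$-strict pseudocontraction with a fixed point has both properties [13, Proposition 2.1]. If $B$ is $\alpha$-inverse-strongly monotone, then $\mathrm{VI}(B,C)$ is also closed and convex, being the fixed point set of the nonexpansive mapping $P_C(I-\alpha B)$.

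**Lemma 2.1** ([14]; see [1, Lemma 2.7]). *For $r>0$ and $x\in H$ there is a unique $u=T_rx\in\operatorname{dom}\varphi$ such that*
$$\Theta(u,y)+\varphi(y)+\tfrac1r\langle y-u,u-x\rangle\ge\varphi(u),\quad\forall y\in C.\tag{2.3}$$
*The mapping $T_r$ is firmly nonexpansive, and $F(T_r)=\mathrm{MEP}(\Theta,\varphi)$ is closed and convex.*

For unbounded $C$, the cited lemma and [1, Theorem 3.1] also require a point $y$ for which (2.3) fails for all $u$ outside a bounded set. Every $y\in\operatorname{dom}\varphi$ has this property, by (A2) and because $\Theta(y,\cdot)+\varphi$ has a continuous affine minorant.

For $q\in\operatorname{dom}\varphi$ put
$$\psi_q(u)=\Theta(q,u)+\varphi(u)-\varphi(q),\qquad u\in C.$$
This function is convex and weakly lower semicontinuous. It is nonnegative if $q\in\mathrm{MEP}(\Theta,\varphi)$. The next lemma is standard.

**Lemma 2.2.** (i) *If $u=T_rx$ and $q\in\operatorname{dom}\varphi$, then*
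$$2r\psi_q(u)\le2\langle x-u,u-q\rangle=\|x-q\|^2-\|u-q\|^2-\|x-u\|^2.$$
(ii) *If $u\in C$ and $\psi_q(u)\le0$ for all $q\in\operatorname{dom}\varphi$, then $u\in\mathrm{MEP}(\Theta,\varphi)$.*

*Proof.* For (i), put $y=q$ in (2.3) and use (A2). In (ii), the hypothesis gives $\varphi(u)<\infty$. For $y\in\operatorname{dom}\varphi$, $0<t<1$ and $q=ty+(1-t)u$, we have
$$0\le t\Theta(q,y)+(1-t)\Theta(q,u)\le t\Theta(q,y)+(1-t)t(\varphi(y)-\varphi(u)).$$
Divide by $t$ and apply (A3). □

Assume (D1). All our conclusions are asymptotic and the initial point is arbitrary, so we may discard finitely many indices and suppose that $\mu\alpha_n<1$. For a sequence of scalars or vectors define
$$S_N(b_n)=\sum_{n=1}^N\pi_{n,N}\,b_n,\qquad\pi_{n,N}=\prod_{i=n+1}^N(1-\mu\alpha_i).$$
For fixed $n$ we have $\pi_{n,N}\to0$, so finitely many terms contribute only $o(1)$. We call a scalar sequence $\{b_n\}$ *negligible* if $S_N(|b_n|)\to0$. The following facts are a form of Xu's recursion lemma [15].

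**Lemma 2.3.** (i) *For every sequence $\{c_n\}$,*
$$S_N\big(c_{n+1}-(1-\mu\alpha_n)c_n\big)=c_{N+1}-\pi_{0,N}c_1.$$
*In particular, $S_N(\alpha_n)\to1/\mu$.*

(ii) *Absolutely summable sequences are negligible. If $m_n\ge0$ and $\sup_NS_N(m_n)<\infty$, then every sequence that is $o(m_n)$ is negligible.*

(iii) *If $c_n\to0$, then $S_N(c_n-c_{n+1})\to0$.*

*Proof.* The sum in (i) telescopes, and $c_n\equiv1$ gives the limit. For (ii), split the sum at a large fixed index and use $\pi_{n,N}\le1$ and $\pi_{n,N}\to0$. Part (iii) follows from (i), because $\alpha_nc_n$ is negligible by (ii). □

Our variation condition on a real sequence $\{\omega_n\}$ is the following.

- (R) $\omega_n=\omega_n'+o(\sqrt{\theta_n})$, where either $\sum|\omega'_{n+1}-\omega'_n|<\infty$ or $\omega'_{n+1}-\omega'_n=o(\alpha_n)$.

**Lemma 2.4.** *Assume (D1), $0<\sigma_n\le1$ and $\theta_n\to0$. Let $x_n,v_n\in H$ satisfy*
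$$x_{n+1}=w_n-\alpha_n(Av_n-\gamma f(x_n))+e_n,\qquad w_n=x_n-\sigma_n(x_n-v_n),\tag{2.4}$$
*where*
$$\|e_n\|\le\zeta_n(1+\|x_n\|),\qquad\sum\zeta_n<\infty.\tag{2.5}$$
*Suppose that there are $z\in H$, $\kappa>0$, numbers $E_n\ge\frac13\|x_n-v_n\|^2$ and $\eta_n\to0$ such that, for large $n$,*
$$\|w_n-z\|^2\le\|x_n-z\|^2-2\kappa\sigma_nE_n+\eta_n\alpha_n(1+\|x_n-z\|^2).\tag{2.6}$$
*Put $m_n=\alpha_n+\sigma_nE_n$ and $\bar x_N=S_N(\alpha_nx_n)/S_N(\alpha_n)$. Then:*

(i) *$\{x_n\}$ is bounded and $\sup_NS_N(m_n)<\infty$;*

(ii) *if $\liminf_N\langle Gz,\bar x_N-z\rangle\ge0$, then $x_n\to z$;*

(iii) *if $\omega_n\to0$ and (R) holds, then $S_N(\omega_n\sigma_n\langle x_n-v_n,x_n-q\rangle)\to0$ for every $q\in H$.*

*Proof.* Write $a_n=\|x_n-z\|^2$, $s_n=\|x_n-v_n\|$ and
$$g_n=Av_n-\gamma f(x_n)=Gx_n+A(v_n-x_n).$$
Take $n$ large, so that $\alpha_n\le\theta_n\le1$. Since $\|w_n-x_n\|\le s_n$ and $\|Gx_n\|\le M\sqrt{1+a_n}$,
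$$\langle g_n,w_n-z\rangle\ge\langle Gx_n,x_n-z\rangle-M\big(s_n\sqrt{1+a_n}+s_n^2\big),\qquad\|g_n\|^2\le M(1+a_n+s_n^2).$$
Each of $\alpha_ns_n\sqrt{1+a_n}$, $\alpha_ns_n^2$ and $\alpha_n^2(1+a_n+s_n^2)$ is at most $\sqrt{\theta_n}\,(\sigma_ns_n^2+\alpha_n(1+a_n))$. Expanding the square and using (2.1) and (2.6), we get for large $n$
$$\|w_n-\alpha_ng_n-z\|^2\le(1-\mu\alpha_n)a_n-\kappa\sigma_nE_n-2\alpha_n\langle Gz,x_n-z\rangle+o(\alpha_n).$$
The right side is at most $M(1+a_n)$. Hence (2.5) gives
$$a_{n+1}\le(1-\mu\alpha_n)a_n-\kappa\sigma_nE_n-2\alpha_n\langle Gz,x_n-z\rangle+o(\alpha_n)+M\zeta_n(1+a_n).\tag{2.7}$$

By Young's inequality, $a_{n+1}\le(1-\mu\alpha_n/2)a_n+M\alpha_n+M\zeta_n(1+a_n)$. Thus $\max\{a_n,2M/\mu,1\}$ grows by a factor of at most $1+2M\zeta_n$ at step $n$, and $\{x_n\}$ is bounded. Applying $S_N$ to (2.7) now yields
$$a_{N+1}+\kappa S_N(\sigma_nE_n)+2S_N(\alpha_n)\langle Gz,\bar x_N-z\rangle\le o(1).$$
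This proves (i) and (ii).

For (iii), note first that
$$\sigma_n\sqrt{\theta_nE_n}\le m_n.\tag{2.8}$$
Put $\Delta_n=x_{n+1}-x_n$. Since $\|g_n\|\le M(1+s_n)$, we have $\|\Delta_n\|\le M(\sigma_n\sqrt{E_n}+\alpha_n+\zeta_n)$. Consequently
$$\alpha_n\|g_n\|+\|\Delta_n\|^2+\sqrt{\theta_n}\,\|\Delta_n\|\le M(m_n+\zeta_n).\tag{2.9}$$
Let $b_n=\frac12\|x_n-q\|^2$. By (2.4),
$$\sigma_n\langle x_n-v_n,x_n-q\rangle=b_n-b_{n+1}+\tfrac12\|\Delta_n\|^2+\langle e_n-\alpha_ng_n,x_n-q\rangle.$$
After multiplication by $\omega_n$, the last two terms are negligible, by (2.9) and Lemma 2.3(ii). Finally,
$$\omega_n(b_n-b_{n+1})=(\omega_n-\omega_n')(b_n-b_{n+1})+(\omega'_{n+1}-\omega'_n)b_{n+1}+(\omega'_nb_n-\omega'_{n+1}b_{n+1}).$$
The first term is negligible by (R) and (2.9), since $|b_n-b_{n+1}|\le M\|\Delta_n\|$. The second is negligible by (R). Lemma 2.3(iii) applies to the third, because $\omega_n'\to0$. □

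## 3. Main Results

A *schedule* consists of sequences $\alpha_n\in[0,1]$, $\beta_n,\delta_n\in[0,1)$ and $\lambda_n,r_n>0$. Of (D2)–(D5) we retain only the following upper bounds.

- (P) $\alpha_n\le\sigma_n$ and $\tau_n\le1-k$ for large $n$, $\ \limsup\sigma_n\tau_n<1-k$, and $\limsup\lambda_n<2\alpha$.

**Theorem 3.1.** *Let $\Theta,\varphi,A,f,\gamma$ be as in Section 2. Let $T:C\to C$ be $k$-demicontractive with $I-T$ demiclosed at zero, let $B:C\to H$ be $\alpha$-inverse-strongly monotone, and let $\Omega\ne\emptyset$. Let $z\in\Omega$ solve (1.3). Suppose that the schedule satisfies (D1), (P), and*

- (E1) $\theta_n/\tau_n\to0$ *and* $\theta_n/\lambda_n\to0$;
- (E2) $\theta_n\tau_n/r_n^2\to0$;
- (E3) $\min\{\theta_n/r_n^2,\ \lambda_n/r_n\}\to0$;
- (E4) *the sequence $\omega_n=\theta_n/r_n$ satisfies (R).*

*Let $x_1\in H$ and generate $x_n,u_n,y_n$ by (1.2), where an error $e_n$ satisfying (2.5) may be added to $x_{n+1}$. Then $x_n,u_n,y_n$ converge strongly to $z$.*

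*If $Bz=0$, then (E3) may be replaced by $\theta_n\lambda_n/r_n^2\to0$.*

*Proof.* The iteration has the form (2.4). By (E1) and (E2), we have $\theta_n\to0$ and
$$\omega_n^2=\frac{\theta_n}{\tau_n}\cdot\frac{\theta_n\tau_n}{r_n^2}\to0.$$
The argument has five steps. In the estimates, $n$ is taken large.

*Step 1. Inequality (2.6) holds with $\eta_n=0$ and*
$$E_n=\|x_n-u_n\|^2+\tau_n\|u_n-Tu_n\|^2+Q_n,$$
$$Q_n=\|y_n-v_n\|^2+\lambda_n\|By_n-Bz\|^2+\lambda_n\langle Bz,v_n-z\rangle.$$

All these terms are nonnegative. Since $u_n-y_n=\tau_n(u_n-Tu_n)$ and $\tau_n\le1$, we have $\|x_n-v_n\|^2\le3E_n$. Lemma 2.2(i) and (2.2) give
$$\begin{aligned}
\|u_n-z\|^2&\le\|x_n-z\|^2-\|x_n-u_n\|^2,\\
\|y_n-z\|^2&\le\|u_n-z\|^2-\tau_n(1-k-\tau_n)\|u_n-Tu_n\|^2.
\end{aligned}\tag{3.1}$$
The variational property of $P_C$ gives
$$\|v_n-z\|^2\le\|y_n-z\|^2-\|y_n-v_n\|^2-2\lambda_n\langle By_n,v_n-z\rangle.$$
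With $h_n=\|By_n-Bz\|$, we have
$$\langle By_n,v_n-z\rangle\ge\langle Bz,v_n-z\rangle+\alpha h_n^2-h_n\|y_n-v_n\|,$$
$$2\lambda_nh_n\|y_n-v_n\|\le\sqrt{\lambda_n/(2\alpha)}\,\big(\|y_n-v_n\|^2+2\alpha\lambda_nh_n^2\big).$$
Since $\limsup\lambda_n<2\alpha$, there is $c>0$ such that
$$\|v_n-z\|^2\le\|y_n-z\|^2-cQ_n.\tag{3.2}$$
Now use the identity
$$\|w_n-z\|^2=\delta_n\|x_n-z\|^2+\sigma_n\|v_n-z\|^2-\sigma_n\delta_n\|x_n-v_n\|^2.$$
Together with (3.1) and (3.2), it gives $\|w_n-z\|^2\le\|x_n-z\|^2-\sigma_nE_n'$, where
$$E_n'=\|x_n-u_n\|^2+\tau_n(1-k-\tau_n)\|u_n-Tu_n\|^2+cQ_n+\delta_n\|x_n-v_n\|^2.$$
We also have $\delta_n\|u_n-y_n\|^2\le3(\|x_n-u_n\|^2+\delta_n\|x_n-v_n\|^2+\|y_n-v_n\|^2)$. Therefore
$$\tau_n(1-k-\sigma_n\tau_n)\|u_n-Tu_n\|^2=\tau_n(1-k-\tau_n)\|u_n-Tu_n\|^2+\delta_n\|u_n-y_n\|^2\le ME_n'.$$
By (P), it follows that $E_n\le ME_n'$, which proves the claim.

*Step 2. Boundedness and weighted means.*

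By Lemma 2.4(i), $\{x_n\}$ is bounded and every sequence that is $o(m_n)$ is negligible, where $m_n=\alpha_n+\sigma_nE_n$. By (3.1) and (3.2), the sequences $u_n,y_n,v_n$ are bounded, and so is $By_n$. From (2.8) we get $\alpha_n\|x_n-u_n\|\le\sqrt{\theta_n}\,m_n$. Hence the convex combinations
$$\bar u_N=S_N(\alpha_nu_n)/S_N(\alpha_n)\in C$$
satisfy $\bar u_N-\bar x_N\to0$. Let $\bar u$ be any weak cluster point of $\{\bar u_N\}$.

*Step 3. The point $\bar u$ belongs to $Z=F(T)\cap\mathrm{VI}(B,C)$.*

Put
$$\rho_n=\|u_n-Tu_n\|^2+\|y_n-v_n\|^2+\|By_n-Bz\|^2+\langle Bz,v_n-z\rangle.$$
Then $\alpha_n\rho_n\le\max\{\theta_n/\tau_n,\theta_n/\lambda_n\}\,\sigma_nE_n$. So $\alpha_n\rho_n$ is negligible by (E1).

Suppose that $\rho_{n_j}\to0$ and $u_{n_j}\rightharpoonup q$ along some sequence of indices. Then $q\in F(T)$, and both $y_{n_j}$ and $v_{n_j}$ converge weakly to $q$. Since $By_{n_j}\to Bz$ in norm,
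$$\alpha\|By_{n_j}-Bq\|^2\le\langle By_{n_j}-Bq,y_{n_j}-q\rangle\to0.$$
Thus $Bq=Bz$. Also $\langle Bz,q-z\rangle=0$, so $\langle Bq,x-q\rangle=\langle Bz,x-z\rangle\ge0$ for all $x\in C$. Hence $q\in Z$.

If $\bar u\notin Z$, choose $\xi\in H$ and $t\in\mathbb R$ with $\langle\xi,\bar u\rangle>t>\sup_{q\in Z}\langle\xi,q\rangle$. By the preceding paragraph, $\rho_n$ is bounded away from zero on the set of indices where $\langle\xi,u_n\rangle\ge t$. Consequently $\langle\xi,u_n\rangle\le t+M\rho_n$ for all $n$. Averaging gives $\langle\xi,\bar u\rangle\le t$, a contradiction.

*Step 4. The point $\bar u$ belongs to $\mathrm{MEP}(\Theta,\varphi)$.*

Our hypotheses do not make the residual $(x_n-u_n)/r_n$ small through Step 1. We show instead that the other two steps move the iterate by much less than $r_n$ on average.

Fix $q\in\operatorname{dom}\varphi$. By Lemma 2.2(i),
$$r_n\psi_q(u_n)\le\langle x_n-u_n,u_n-q\rangle\le\langle x_n-u_n,x_n-q\rangle.$$
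Since $\omega_n\sigma_nr_n=\alpha_n$, this implies
$$\alpha_n\psi_q(u_n)\le\omega_n\sigma_n\langle x_n-v_n,x_n-q\rangle+M\omega_n\sigma_n\big(\|u_n-y_n\|+\|y_n-v_n\|\big).\tag{3.3}$$
We have $\|u_n-y_n\|\le\sqrt{\tau_nE_n}$. By (2.8) and (E2),
$$\omega_n\sigma_n\|u_n-y_n\|\le\frac{\sqrt{\theta_n\tau_n}}{r_n}\,m_n=o(m_n).\tag{3.4}$$
There are two bounds for the projected step. One is $\|y_n-v_n\|\le\sqrt{E_n}$. The other is $\|y_n-v_n\|\le\lambda_n\|By_n\|$, which holds because $y_n\in C$. By (2.8) and (E3),
$$\omega_n\sigma_n\|y_n-v_n\|\le M\min\Big\{\frac{\sqrt{\theta_n}}{r_n},\frac{\lambda_n}{r_n}\Big\}m_n=o(m_n).\tag{3.5}$$
If $Bz=0$, then $\|y_n-v_n\|\le\lambda_nh_n\le\sqrt{\lambda_nE_n}$. In that case $\theta_n\lambda_n/r_n^2\to0$ makes the left side of (3.5) $o(m_n)$, exactly as in (3.4).

Apply $S_N$ to (3.3) and use Lemma 2.4(iii). We obtain $\limsup_NS_N(\alpha_n\psi_q(u_n))\le0$. Convexity and weak lower semicontinuity give $\psi_q(\bar u)\le0$. The claim follows from Lemma 2.2(ii).

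*Step 5. Strong convergence.*

By Steps 2–4, every weak cluster point of the bounded sequence $\{\bar x_N\}$ lies in $\Omega$. So (1.3) gives $\liminf_N\langle Gz,\bar x_N-z\rangle\ge0$, and Lemma 2.4(ii) gives $x_n\to z$. By (3.1), also $u_n\to z$ and $y_n\to z$. □

*Remark 3.2.* (i) If $\theta_n/r_n^2\to0$, then (E2)–(E4) hold automatically, with $\omega_n'=0$. Theorem A follows, without its three difference conditions.

(ii) The scheme of [8, Theorem 3.1(1)] is the case $k<0$, $\beta_n=\delta_n=0$, $B=0$, $\varphi=0$, $A=I$, $\gamma=1$, with $\lambda_n$ constant. That theorem assumes $\sum\{\alpha_n:\alpha_n/r_n^2\ge\varepsilon\}<\infty$ for each $\varepsilon>0$. By a diagonal choice, $\alpha_n/r_n^2\to0$ outside a set $J$ with $\sum_{n\in J}\alpha_n<\infty$. On $J$, replace $\alpha_n$ by $0$ and treat the omitted term as $e_n$. Thus that theorem also follows.

(iii) Condition (E4) holds whenever $\theta_n/r_n$ decreases to zero. No variation condition is placed on $\tau_n$ or $\lambda_n$.

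We turn to necessity. Fix $k\in[0,1)$ and $\alpha>0$. Call a schedule *reliable* if it satisfies (D1) and (P), and (1.2) converges strongly to $z$ for every initial point and all data allowed in Theorem A with these constants.

**Theorem 3.3.** *Let the schedule be reliable, let $K>0$, and let $d_n$ be any one of*
$$\tau_n,\qquad\lambda_n,\qquad r_n^2/\tau_n,\qquad r_n^2+(r_n-K\lambda_n)^+.\tag{3.6}$$
*If $I_j$ are finite intervals of integers with $\min I_j\to\infty$ and $\inf_j\sum_{n\in I_j}\alpha_n>0$, then*
$$\frac{\sum_{n\in I_j}\alpha_n}{\sum_{n\in I_j}\sigma_nd_n}\longrightarrow0.\tag{3.7}$$

*Proof.* Take $H=\mathbb R^2$, with points written $x=(x',x'')$. Let $C=[0,1]^2$, $\varphi=0$, $A=I$, $\gamma=1$ and $f\equiv p=(1,0)$. Let $0<\varepsilon\le\min\{1,1/\alpha\}$. For each choice of $d_n$ we give data with $\Omega=\{0\}$ and
$$\|v_n-p\|^2\le\|x_n-p\|^2+4\varepsilon d_n.\tag{3.8}$$

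(a) For $d_n=\tau_n$, take $\Theta=0$, $B=0$ and $T=(1-\varepsilon)I$. Then $u_n=P_Cx_n$ and $\|u_n-v_n\|\le\sqrt2\,\varepsilon d_n$. Since $C$ has diameter $\sqrt2$, (3.8) follows.

(b) For $d_n=\lambda_n$, take $\Theta=0$, $T=I$ and $B=\varepsilon I$, and argue as in (a).

In the other two cases take $\Theta(x,y)=\varepsilon(x''y'-x'y'')$. This bifunction satisfies (A1)–(A4), and its equilibrium set is $\{0\}\times[0,1]$. Lemma 2.2(i) gives
$$\|u_n-p\|^2\le\|x_n-p\|^2+2\varepsilon r_nt,\qquad t=u_n''\in[0,1].$$

(c) For $d_n=r_n^2/\tau_n$, take $B=0$ and $Tx=(x',0)$. Then $v_n=(u_n',(1-\tau_n)t)$, so
$$\|v_n-p\|^2-\|x_n-p\|^2\le2\varepsilon r_nt-\tau_nt^2\le\varepsilon^2r_n^2/\tau_n.$$

(d) For the last choice, take $T=I$ and the constant mapping $B\equiv(0,\varepsilon K)$. Then $\mathrm{VI}(B,C)=[0,1]\times\{0\}$. With $\ell=\varepsilon K\lambda_n$ we have $v_n=(u_n',(t-\ell)^+)$, so
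$$\|v_n-p\|^2-\|x_n-p\|^2\le2\varepsilon r_nt-t^2+((t-\ell)^+)^2.$$
If $t\le\ell$, the right side is at most $\varepsilon^2r_n^2$. If $t>\ell$, it equals
$$2(\varepsilon r_n-\ell)(t-\ell)+2\varepsilon r_n\ell-\ell^2\le2\varepsilon(r_n-K\lambda_n)^++\varepsilon^2r_n^2.$$

This establishes (3.8). For large $n$, the point $x_{n+1}=\alpha_np+\delta_nx_n+(\sigma_n-\alpha_n)v_n$ is a convex combination. Hence $c_n=\|x_n-p\|^2$ satisfies
$$\alpha_nc_n\le c_n-c_{n+1}+4\varepsilon\sigma_nd_n.$$
Reliability gives $x_n\to0$, so $c_n\to1$. Summing over $I_j$ shows that the upper limit of the quotient in (3.7) is at most $4\varepsilon$. Let $\varepsilon\downarrow0$. □

Call a positive sequence $\{q_n\}$ *regular* if it is eventually monotone or if $|\log(q_{n+1}/q_n)|=O(\alpha_n)$.

**Corollary 3.4.** *Let a schedule with $\alpha_n>0$ satisfy (D1) and (P). Suppose that each of the ratios*
$$\theta_n/\tau_n,\quad\theta_n/\lambda_n,\quad\theta_n\tau_n/r_n^2,\quad\theta_n/r_n^2,\quad\lambda_n/r_n,\quad\theta_n/r_n$$
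*is regular. Then the schedule is reliable if and only if (E1), (E2) and (E3) hold.*

*Proof.* Assume (E1)–(E3). Then $\omega_n=\theta_n/r_n\to0$. By regularity, either $\omega_n$ has bounded variation or $\omega_{n+1}-\omega_n=O(\omega_n\alpha_n)=o(\alpha_n)$. So (E4) holds and Theorem 3.1 applies.

Conversely, let the schedule be reliable. Suppose that a regular sequence satisfies $q_{n_j}\ge c>0$ along a subsequence. Let $I_j$ be the shortest interval starting at $n_j$ with $\sum_{I_j}\alpha_n\ge1$. This sum is at most $2$, so there is $c'>0$ such that $q_n\ge c'$ on $I_j$ for large $j$.

If (E1) or (E2) fails, apply this observation to $q_n=\theta_n/d_n$ with the corresponding $d_n$. This contradicts (3.7). If (E3) fails, apply it to $\theta_n/r_n^2$ and $\lambda_n/r_n$ along the same subsequence, with a common $c'$. For $K=1/c'$, the last quantity in (3.6) equals $r_n^2$ on $I_j$, and (3.7) is again contradicted. □

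The regularity hypothesis holds if each of $\alpha_n,\sigma_n,\tau_n,\lambda_n,r_n$ eventually has the form $cn^{-a}(\log n)^b$. For pure powers we obtain the following.

**Corollary 3.5.** *Let $\delta_n$ be constant, and let $\alpha_n,\tau_n,\lambda_n,r_n$ be positive constant multiples of $n^{-a},n^{-t},n^{-l},n^{-s}$, where $0<a\le1$ and $t,l,s\ge0$. Assume (P). The schedule is reliable if and only if*
$$a>\max\{t,\ l,\ 2s-t\}\qquad\text{and}\qquad(a>2s\ \text{ or }\ l>s).$$

For instance, $(a,t,l,s)=(1,\,0.9,\,0.95,\,0.9)$ is reliable, although $\alpha_n/r_n^2\to\infty$. Reliability is lost if the projected step is lengthened to $l=0.9$, or the fixed point step to $t=0.8$.

*Example 3.6.* Condition (E4) cannot be deleted from Theorem 3.1. Let $H=C=\mathbb C$, viewed as a real space. Take $T=A=I$, $B=0$, $\varphi=0$, $\gamma f\equiv1$ and $\Theta(x,y)=\langle ix,y-x\rangle$. Then $\Omega=\{0\}$ and $T_rx=x/(1+ir)$.

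Let $\delta_n=0$, $r_n=n^{-3/4}$, $\tau_n=\lambda_n=n^{-7/8}$ and $s_n=\sum_{j<n}\arctan r_j$. Put $\alpha_n=1/n$ if $\cos s_{n+1}\ge1/2$, and $\alpha_n=0$ otherwise. The $m$th passage of $s_n$ through this arc contains on the order of $m^3$ indices, each of order $m^4$. Hence $\sum\alpha_n=\infty$, and (D1), (P), (E1)–(E3) all hold.

With $x_1=1$, the numbers $\xi_n=e^{is_n}x_n$ satisfy $|\xi_n|\le1$ and
$$\xi_{n+1}=\alpha_ne^{is_{n+1}}+(1-\alpha_n)(1+r_n^2)^{-1/2}\xi_n.$$
Therefore $\frac12-\operatorname{Re}\xi_{n+1}\le(1-\alpha_n)(\frac12-\operatorname{Re}\xi_n)+r_n^2/2$. Since $\sum r_n^2<\infty$, Lemma 2.3 gives $\liminf|x_n|\ge1/2$.

## 4. Applications

We first determine which resolvent parameters can be used at all. The question of weakening the condition on $\{r_n\}$ was raised in [1, Question 1(iv)]. No regularity is assumed here.

**Theorem 4.1.** *Let $\{r_n\}$ be any sequence in $(0,1]$.*

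(i) *It is part of a reliable schedule if and only if $\sum r_n=\infty$. In that case the schedule can be chosen independently of $k$ and $\alpha$.*

(ii) *It is part of a reliable schedule with $\inf\tau_n>0$ or $\inf\lambda_n>0$ if and only if $\sum r_n^2=\infty$.*

*Proof.* By Theorem 3.3, a reliable schedule has $\sum d_n=\infty$ for each choice in (3.6). The last choice is at most $2r_n$, which proves necessity in (i). If $\inf\tau_n>0$, the third choice gives $\sum r_n^2=\infty$. If $\inf\lambda_n>0$, so does the last choice with $K=1/\inf\lambda_n$.

If $\sum r_n=\infty$, put $R_n=1+\sum_{j\le n}r_j$ and
$$\delta_n=\frac12,\qquad\alpha_n=\frac{r_n}{2R_n},\qquad\tau_n=\lambda_n=\frac{r_n}{\sqrt{R_n}}.$$
The Abel–Dini theorem gives (D1). Condition (P) holds for all $k$ and $\alpha$, since $\tau_n,\lambda_n\to0$. Moreover,
$$\frac{\theta_n}{\tau_n}=\frac{\theta_n}{\lambda_n}=\frac{\lambda_n}{r_n}=R_n^{-1/2},\qquad\frac{\theta_n\tau_n}{r_n^2}=R_n^{-3/2},\qquad\frac{\theta_n}{r_n}=R_n^{-1}\downarrow0.$$
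So Theorem 3.1 applies.

If $\sum r_n^2=\infty$, take $\delta_n=1/2$, $\tau_n=1-k$, $\lambda_n=\alpha$ and $\theta_n=r_n^2/(1+\sum_{j\le n}r_j^2)$, and use Remark 3.2(i). □

Next we drop the assumption $\Omega\ne\emptyset$ and take the three steps proportional. Fix $c_T,c_B>0$ and put
$$D=c_T(I-T)+c_BB,\qquad\widetilde\Theta(x,y)=\Theta(x,y)+\langle Dx,y-x\rangle,\qquad\widetilde\Omega=\mathrm{MEP}(\widetilde\Theta,\varphi).$$
Clearly $\Omega\subset\widetilde\Omega$. If $D$ is monotone and Lipschitz, then $\widetilde\Theta$ satisfies (A1)–(A4), so $\widetilde\Omega$ is closed and convex. If in addition $C$ is bounded, then $\widetilde\Omega\ne\emptyset$ by Lemma 2.1 and Browder's fixed point theorem.

The next result combines the splitting idea of [10, 11] with iterative regularization in the spirit of Bruck [16].

**Theorem 4.2.** *Let $\Theta,\varphi,A,f,\gamma$ be as in Section 2. Let $T:C\to C$ and $B:C\to H$ be Lipschitz, with $I-T$ and $B$ monotone, and let $\widetilde\Omega\ne\emptyset$. Suppose that the schedule satisfies (D1), (E4), and*
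$$\tau_n=c_Tr_n,\qquad\lambda_n=c_Br_n,\qquad r_n^2=o(\theta_n),\qquad\theta_n=o(r_n).$$
*Then the sequence $\{x_n\}$ generated by (1.2) converges strongly to the unique $\tilde z\in\widetilde\Omega$ with $\langle G\tilde z,x-\tilde z\rangle\ge0$ for all $x\in\widetilde\Omega$.*

*Proof.* The assumptions imply that $r_n$, $\theta_n$ and $\omega_n=\theta_n/r_n$ tend to zero. Fix $q\in\operatorname{dom}\varphi$ and put
$$X_n=1+\|u_n-q\|^2,\qquad\widetilde\psi_q(u)=\psi_q(u)+\langle Dq,u-q\rangle.$$
We have
$$y_n-\lambda_nBy_n=u_n-r_nDu_n+\lambda_n(Bu_n-By_n),$$
where $\|Du_n\|\le M\sqrt{X_n}$ and $\lambda_n\|Bu_n-By_n\|\le Mr_n^2\sqrt{X_n}$. Since $u_n,q\in C$, $P_C$ is nonexpansive and $D$ is monotone,
$$\|u_n-v_n\|^2\le Mr_n^2X_n,\qquad\|v_n-q\|^2\le\|u_n-q\|^2-2r_n\langle Dq,u_n-q\rangle+Mr_n^2X_n.$$
Let $E_n=\|x_n-u_n\|^2+\|u_n-v_n\|^2$. Then $\|x_n-v_n\|^2\le2E_n$ and $X_n\le1+2\|x_n-q\|^2+2E_n$. With Lemma 2.2(i) we obtain, for large $n$,
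$$\|v_n-q\|^2\le\|x_n-q\|^2-\tfrac12E_n-2r_n\widetilde\psi_q(u_n)+Mr_n^2(1+\|x_n-q\|^2).\tag{4.1}$$

First take $q=\tilde z$. Since $\widetilde\psi_{\tilde z}\ge0$ and $\sigma_nr_n^2=o(\alpha_n)$, inequality (4.1) and convexity of the squared norm give (2.6) with $z=\tilde z$. So Lemma 2.4 applies. The sequence $\{x_n\}$ is bounded, and $\bar u_N-\bar x_N\to0$ as in Step 2 of Theorem 3.1.

For general $q$, use $\|x_n-q\|^2-\|v_n-q\|^2\le2\langle x_n-v_n,x_n-q\rangle$ in (4.1) and multiply by $\omega_n\sigma_n/2$. This gives
$$\alpha_n\widetilde\psi_q(u_n)\le\omega_n\sigma_n\langle x_n-v_n,x_n-q\rangle+M\alpha_nr_n.$$
By Lemma 2.4(iii) and convexity, $\limsup_N\widetilde\psi_q(\bar u_N)\le0$. Lemma 2.2(ii), applied to $\widetilde\Theta$, now shows that every weak cluster point of $\{\bar x_N\}$ lies in $\widetilde\Omega$. Lemma 2.4(ii) completes the proof. □

*Remark 4.3.* The two regimes can select different points even when $\Omega\ne\emptyset$. Take the data of case (d) in Theorem 3.3 with $K=1$, and let $c_T=c_B=1$. Then $\Omega=\{0\}$, while $p\in\widetilde\Omega$. Let $\delta_n=1/2$, $\alpha_n=1/(2n)$ and $\tau_n=\lambda_n=r_n=n^{-s}$. For $0<s<1/2$ the iterates converge to $0$ by Theorem 3.1. For $1/2<s<1$ they converge to $p$ by Theorem 4.2.
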